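# On the Number of Training Tasks for Generalization in RL: Capacity-Free Bounds and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained on sampled environments should also perform well in a new one. Existing guarantees in reinforcement learning (RL) typically need a number of training tasks that is proportional to the capacity of the policy class, or exponential in the horizon or in the dimension of the task distribution. We show that a different quantity governs the problem.

For every distribution over low-rank dynamics, we bound from both sides the number of tasks after which *all* Markov policies generalize. It is determined by how well a single state reveals the task that produced it. Neither bound involves the number of states or the capacity of a policy class, and the tasks need not share a representation. When the state distributions of the tasks overlap with coefficient $\kappa$, we show that $\tilde O(\kappa dH^3/\epsilon^2)$ tasks suffice at rank $d$ and horizon $H$. The exponents of $\kappa$, $d$ and $\epsilon$ are optimal.

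Without a rank bound there is a second way to overfit. At any fixed horizon $H$, the minimax number of overlapping tasks equals, up to constants, the largest message length of an $H$-query locally decodable code. Our method also bounds fine-tuning regret by the size of a policy cover, as Ye et al. (2023) asked, and gives a guarantee for arbitrary sequences of tasks.

## 1 Introduction

RL agents are often trained in a collection of simulated environments and then deployed in one they have never seen. An agent can do well on its training environments and poorly on a fresh sample from the same distribution (Cobbe et al., 2019). More episodes in an existing simulator are cheap, while a new environment may require another robot, building or user. The number of training *tasks* is therefore a basic resource.

Ye, Chen, Wang and Du (2023) studied this resource for tasks drawn from a distribution $\mathbb D$. Without test-time interaction, they obtained an $\epsilon$-optimal policy from $O(\log\mathcal N/\epsilon^2)$ tasks, where $\mathcal N$ is a covering number of the policy class. For unrestricted policies on $S$ states and $A$ actions, this is $\tilde O(SAH/\epsilon^2)$. With $K$ test episodes, they obtained regret $\tilde O(\sqrt{\mathcal C(\mathbb D)K})$, where $\mathcal C(\mathbb D)$ is the number of tasks needed to cover most of $\mathbb D$. They left open whether a cover by policies can replace this cover by tasks, and what happens under distribution shift.

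A capacity bound treats a task as one labeled example. But a task is a whole distribution over states, and different tasks may visit the same states. A policy that cannot tell where it is should find it hard to memorize its training set, however many parameters it has. This suggests a question: *can a policy overfit only by recognizing the task from its current state?*

The sequential structure makes this question difficult. Even when each state says little about the task, a trajectory may distinguish exponentially many tasks. A Markov policy does not see its trajectory, but the environment combines its actions across steps and can compute with them.

**Main contributions.** The answer is yes for low-rank tasks and no in general.

- We define a *recognition number* of $\mathbb D$, which measures how many tasks can be told apart from one state. For every distribution over low-rank dynamics, it bounds from above and below the number of tasks needed for all Markov policies to generalize under worst-case rewards (Corollary 4.3).
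- For overlapping tasks we prove the bound $\tilde O(\kappa dH^3/\epsilon^2)$, together with a lower bound that nearly matches it in $\kappa$, $d$ and $\epsilon$ (Theorems 4.2 and 4.4).
- For general MDPs with bounded overlap coefficient and fixed horizon, we show that finding the minimax number of tasks is equivalent to finding the optimal length of locally decodable codes (Theorem 4.5). The number of tasks is bounded for $H=1$, is $\Theta(\log S)$ for $H=2$, and exceeds every power of $\log S$ for $H=3$.
- With fine-tuning, $\tilde O(\kappa dH^3K)$ training tasks give regret $O(\sqrt{\mathcal C_{\rm pol}K})$, where $\mathcal C_{\rm pol}$ is the size of a policy cover (Theorem 5.1). We also give a capacity-free guarantee with no assumption on how the tasks are drawn (Theorem 4.6).

These results count tasks. We do not claim that the simulation time or the computation is independent of $S$.

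## 2 Related Works

**Generalization and Meta-RL.** The closest work is Ye et al. (2023), whose framework we use. Wang et al. (2019) give capacity-based bounds for reparameterizable problems, and Malik et al. (2021) prove query lower bounds for similar tasks. Tamar et al. (2022) assume, as we do, that tasks overlap. They treat history-dependent policies, and their general bound is exponential in the horizon. The bounds of Rimon et al. (2022) are exponential in the dimension of the task distribution. Mutti and Tamar (2024) and Kwon et al. (2024) study finite sets of tasks. The intuition that agents overfit by recognizing training instances appears in Bertran et al. (2020). In supervised learning, Dwork et al. (2025) characterize the number of training domains by a shattering dimension of the hypothesis class.

**Coverage and Compression.** Our overlap coefficient is a multi-task relative of coverability (Xie et al., 2023). Our proof turns a mistake bound into a cover, as in Zhang (2002). It builds the cover one layer at a time, as Bartlett et al. (2017) do for neural networks, and in the order of forward training in imitation learning (Ross and Bagnell, 2010). The new step is to encode a policy by a short list of training tasks, weighted against a reference measure that the earlier part of the code determines. The online version uses the expert construction of Ben-David et al. (2009).

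**Locally Decodable Codes.** Katz and Trevisan (2000) introduced these codes and their smooth form. We use their matching argument and their removal of adaptivity, as well as the classical decoder for Reed–Muller codes (see Yekhanin, 2012). Briët et al. (2017) related such codes to failures of uniform convergence for smooth functions on the cube. Theorem 4.5 is an analogue for value functions.

## 3 Preliminary and Framework

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural. The notation $\tilde O$ hides logarithmic factors in the displayed parameters and in $A$. It hides no dependence on $S$ unless $S$ is displayed.

### 3.1 Episodic MDPs

All tasks share a finite state set of size $S$, an action set of size $A\ge2$, and a horizon $H$. A task $\mathcal M$ has its own initial distribution, transitions $P_{\mathcal M,h}$ and rewards. Rewards are nonnegative, and the total reward of an episode is at most 1.

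A policy $\pi=(\pi_h)_{h\in[H]}$ is Markov and may be random. Let $V^\pi_{\mathcal M}$ be its value, $V^*_{\mathcal M}$ the optimal value, and $\mu^\pi_{\mathcal M,h}$ the law of the state at step $h$. Let $Q^\pi_{\mathcal M,h}$ be its action-value function, set to zero at states that no policy reaches at step $h$. Then $0\le Q^\pi_{\mathcal M,h}\le1$.

**Definition 3.1.** For an integer $d\ge1$, a task has *value dimension* at most $d$ if, for each $h$, the functions $\{Q^\pi_{\mathcal M,h}\}_\pi$ span a space of dimension at most $d$.

This is linear realizability of the values of all policies (see Lattimore et al., 2020), with features that are unknown and may differ in every task. If every transition matrix has rank at most $d$, the value dimension is at most $d+1$ for any rewards.

### 3.2 RL Generalization Formulation

The training tasks $\mathcal M_1,\dots,\mathcal M_N$ and the test task are independent draws from a distribution $\mathbb D$ with countable support $\Omega$. Training tasks can be simulated without limit, so we treat their models as known.

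**Without Test-time Interaction.** A learner outputs a policy $\hat\pi$. Its *excess risk* is $\max_\pi\mathbb E_{\mathcal M}V^\pi_{\mathcal M}-\mathbb E_{\mathcal M}V^{\hat\pi}_{\mathcal M}$, averaged over the training sample. Our lower bounds allow $\hat\pi$ to be history-dependent.

**With Test-time Interaction.** The agent plays $K$ episodes in the test task. Its regret $\mathrm{Reg}_K$ is the expectation of $KV^*_{\mathcal M}$ minus its total reward.

Both settings are controlled by the generalization gap of portfolios of $C$ policies,
$$
\mathrm{Gap}_{N,C}(\mathbb D)=\mathbb E\sup_{\pi^1,\dots,\pi^C}\left|\frac1N\sum_{i=1}^N\max_{c}V^{\pi^c}_{\mathcal M_i}-\mathbb E_{\mathcal M}\max_cV^{\pi^c}_{\mathcal M}\right|.
$$
We write $\mathrm{Gap}_N$ when $C=1$. The supremum is over all Markov policies, so a bound on the gap holds for networks of any size and for any training method.

**Definition 3.2.** The *recognition rate* and the *recognition number* of $\mathbb D$ are
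$$
\mathrm{Rec}_n=\max_{\pi,h}\ \mathbb E\left[\frac1n\sum_s\max_{i\in[n]}\mu^\pi_{\mathcal M_i,h}(s)\right],\qquad \mathcal R(\epsilon)=\min\{n:\mathrm{Rec}_n\le\epsilon\}.
$$
The *overlap coefficients* are
$$
\kappa=\max_{\pi,h}\sum_s\sup_{\mathcal M\in\Omega}\mu^\pi_{\mathcal M,h}(s),\qquad \bar\kappa=\max_h\sum_s\sup_{\mathcal M\in\Omega,\,\pi}\mu^\pi_{\mathcal M,h}(s).
$$

To interpret $\mathrm{Rec}_n$, fix a policy, draw $n$ tasks, and run the policy in one of them chosen at random. An observer who knows the $n$ models sees one state and guesses the task. Then $\mathrm{Rec}_n$ is the best success probability.

These quantities depend only on the dynamics, and smaller values mean more overlap. They satisfy $\mathrm{Rec}_n\le\kappa/n$ and $1\le\kappa\le\bar\kappa\le S$. If $\mathcal C$ tasks carry mass $1-\delta$, then $\mathrm{Rec}_n\le\delta+\mathcal C/n$.

## 4 Results for the Setting without Test-time Interaction

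### 4.1 Hardness for Recognizable Tasks

We begin with the easy direction. Recognizable tasks can be memorized.

**Proposition 4.1.** *For every $\mathbb D$ and $n$, there is a distribution $\mathbb D'$ with the same law of the dynamics such that:*

1. *$\mathrm{Gap}_n(\mathbb D')\ge\mathrm{Rec}_n/2$.*
2. *If the task distribution is uniform on $n$ independent draws from $\mathbb D'$, every learner with $N$ training tasks has expected excess risk at least $(\mathrm{Rec}_n-N/n)/2$.*

The proof, in Appendix A, gives each task a random label and rewards the policy for predicting it.

### 4.2 Capacity-Free Generalization

Our main result is a converse to Proposition 4.1.

#### 4.2.1 Algorithm

The algorithm is empirical maximization, with no regularizer.

> **Algorithm 1: Empirical Portfolio Maximization**
>
> **Pre-training Stage**
> 1. Input: the portfolio size $C$ and tasks $\mathcal M_1,\dots,\mathcal M_N$.
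> 2. Choose $\hat\pi^1,\dots,\hat\pi^C$ to maximize $\sum_i\max_cV^{\pi^c}_{\mathcal M_i}$.
>
> **Test Stage**
> 1. Without interaction, take $C=1$ and deploy $\hat\pi^1$.
> 2. With interaction, run the bandit algorithm MOSS (Audibert and Bubeck, 2009) with the $C$ policies as arms.

For $C=1$ the excess risk is at most $2\,\mathrm{Gap}_N$. An approximate maximizer, such as the one computed by OMERM in Ye et al. (2023), adds only its optimization error.

#### 4.2.2 Upper Bound

**Theorem 4.2.** *Suppose every task has value dimension at most $d$. There is a universal constant $c_0$ such that the following hold for all $C\ge1$.*

1. *For all $n\ge2$ and $\epsilon\in(0,1)$,*
$$
\mathrm{Gap}_{N,C}\le4CH\,\mathrm{Rec}_n+\epsilon\quad\text{whenever}\quad N\ge \frac{c_0\,C\,n\,d\,H^3\log A\,\log(2NH/\epsilon)}{\epsilon^4}.
$$
2. *For all $N$,*
$$
\mathrm{Gap}_{N,C}\le c_0\sqrt{\frac{C\,\kappa\,d\,H^3\log A\,\log^3(2NH)}{N}}.
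$$

Together with Proposition 4.1, part 1 gives a two-sided bound for each distribution of dynamics.

**Corollary 4.3.** *Fix any distribution over dynamics of rank at most $d$. Let $N^*(\epsilon)$ be the least $N$ such that $\mathrm{Gap}_N\le\epsilon$ for every task distribution with this law of the dynamics. Then*
$$
\mathcal R(2\epsilon)\ \le\ N^*(\epsilon)\ \le\ \tilde O\!\left(\mathcal R\!\left(\frac{\epsilon}{8H}\right)\frac{dH^3}{\epsilon^4}\right).
$$

As an example, let the states be $\{0,1\}^m$. Each task has its own partition of the states into $b$ cells of equal size. To generate a state, it selects a cell by an arbitrary rule and draws a uniform point of that cell. Then $\kappa\le b$ and $d\le b+1$. For *any* distribution over such tasks, $\tilde O(b^2H^3/\epsilon^2)$ training tasks suffice. The covering-number bound is at least $2^m$ here, $\mathcal C(\mathbb D)$ can be doubly exponential in $m$, and one trajectory can distinguish $b^H$ tasks.

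If policies see only a fixed feature $\phi(s)$, Theorem 4.2 holds with $\mathrm{Rec}_n$ and $\kappa$ computed from the law of $\phi(s_h)$. An encoder that hides the identity of the task thus prevents overfitting by any network placed after it.

The proof is in Appendix B. Given any policy $\pi$, we construct a policy $\sigma$ that has a short description and nearly the same values on the training tasks. Suppose $\sigma_1,\dots,\sigma_{h-1}$ are built, and start with $\sigma_h$ uniform. While some task distinguishes $\sigma_h$ from $\pi_h$, we make a multiplicative update on the states that this task visits.

Overlap forces each update to reduce one common potential, so there are few updates. Each is described by a task index and a point of a $d$-dimensional net. The state distribution costs nothing to describe, because the earlier layers of $\sigma$ determine it. Errors add across layers, which avoids an exponential dependence on $H$.

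#### 4.2.3 Lower Bound

The factor $d$ might look like an artifact of the encoding. It is necessary for every learner.

**Theorem 4.4.** *Let $p\ge3$ be prime, let $m,b\ge1$ be integers, and let $\epsilon\le1/16$. There is a class of tasks with*
$$
H=p-1,\qquad A=p,\qquad S=bp^{m+1},\qquad d\le p^{m+1},\qquad\bar\kappa\le bp,
$$
*such that any learner with excess risk at most $\epsilon$ for all distributions on this class needs*
$$
N\ge\frac{b}{512\,\epsilon^2}\binom{m+p-2}{m}.
$$

Fix $\delta\in(0,1/2)$, take $m=\lfloor p^\delta\rfloor$, and set $d=p^{m+1}$ and $\kappa=bp$. For large $p$ the binomial coefficient is at least $(p/m)^m\ge p^{(1-\delta)m}$. Hence
$$
N=\Omega\big(\kappa\,d^{1-2\delta}/\epsilon^2\big)\qquad\text{with}\qquad H,A\le(\log d)^{1/\delta}.
$$
So the rate $\kappa d/\epsilon^2$ is optimal up to an arbitrarily small power of $d$, among bounds polynomial in $H$ and $A$.

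Taking $b=1$ and $m=p-2$ instead gives $N=\Omega(2^H/\epsilon^2)$ with $\bar\kappa\le H+1$. Overlap alone does not give a polynomial bound.

In the construction (Appendix C), the policy is the table of a low-degree polynomial. Each task reads the table along a random line and recovers a stored answer, although every point it reads is uniformly distributed.

### 4.3 Hardness for General MDPs

At a fixed horizon, codes of this kind are the only obstruction for overlapping tasks.

A *$q$-query $b$-smooth code* is a map $E:\{0,1\}^k\to\{0,1\}^n$ with a randomized nonadaptive decoder for each $i\in[k]$. The decoder reads at most $q$ bits, and reads each position with probability at most $b/n$. For every $z$, on input $E(z)$ it returns $z_i$ with probability at least $\frac12+\frac1b$. Up to constants, these are the $q$-query locally decodable codes (Katz and Trevisan, 2000). Let $\mathsf K_q(n,b)$ be the largest $k$ achievable with length at most $n$.

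Let $\mathsf N_H(S,b)$ be the least number of tasks with which some learner has excess risk at most $1/b$ for every distribution with at most $S$ states, two actions, horizon $H$ and $\kappa\le b$.

**Theorem 4.5.** *For all $H\ge1$ and $b\ge2$ there is a constant $b'$ such that, for every $S$,*
$$
\mathsf N_H(S,b)\le b'\big(1+\mathsf K_H(b'S,b')\big)\qquad\text{and}\qquad\mathsf K_H(S,b)\le b'\,\mathsf N_H(b'S,b').
$$

The proof is in Appendix D. For any sufficiently large constant $b$ we obtain the following rates.

| Horizon | Number of tasks | Ingredient |
|---|---|---|
| $H=1$ | $\Theta(1)$ | Theorem 4.2 with $d=1$ |
| $H=2$ | $\Theta(\log S)$ | Hadamard code; Kerenidis and de Wolf (2004) |
| $H=3$ | at least $(\log S)^{\omega(1)}$ | Efremenko (2012) |
| $H=3$ | at most $\tilde O(S^{1/3})$ | Alrabiah et al. (2023) |

The first row includes supervised learning across overlapping domains. RL generalization therefore differs from supervised generalization even when the goal is only optimality in expectation.

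### 4.4 Improvement under Distribution Shift

Now let the tasks be an arbitrary sequence from a known class $\Omega$. In round $t$ the agent commits to a policy $\pi_t$, receives $V^{\pi_t}_{\mathcal M_t}$, and then obtains $\mathcal M_t$ for further training.

**Theorem 4.6.** *Suppose $\Omega$ has value dimension at most $d$ and overlap coefficient $\bar\kappa$. For every $N$ above a threshold $\tilde O(\bar\kappa dH^3/\epsilon^4)$, there is an algorithm such that, for every sequence of tasks,*
$$
\max_\pi\frac1N\sum_{t=1}^NV^\pi_{\mathcal M_t}-\mathbb E\,\frac1N\sum_{t=1}^NV^{\pi_t}_{\mathcal M_t}\le\epsilon .
$$

The rewards, dynamics and representation may all change in every round. The proof is in Appendix E.

## 5 Results for the Setting with Test-time Interaction

Let $\mathcal C_{\rm pol}$ be the size of the smallest set of policies that contains a $K^{-1/2}$-optimal policy for all but a $K^{-1/2}$ fraction of $\mathbb D$. It never exceeds the measure $\mathcal C(\mathbb D)$ of Ye et al. (2023). It can equal 1 while $\mathcal C(\mathbb D)$ is arbitrarily large. Define also
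$$
\mathrm{App}_C=\min_{\pi^1,\dots,\pi^C}\mathbb E_{\mathcal M}\big[V^*_{\mathcal M}-\max_cV^{\pi^c}_{\mathcal M}\big].
$$

**Theorem 5.1.** *Suppose every task has value dimension at most $d$. With $N=\tilde O(\kappa dH^3K)$ training tasks, Algorithm 1 satisfies, for every $C$,*
$$
\mathrm{Reg}_K\le K\,\mathrm{App}_C+O(\sqrt{CK}).
$$
*In particular, the choice $C=\mathcal C_{\rm pol}$ gives regret $O(\sqrt{\mathcal C_{\rm pol}K})$.*

For $2\le\mathcal C_{\rm pol}\le K$ this regret is optimal in the worst case, already for bandits (Auer et al., 2002). The number of training tasks depends on neither cover. The price is a stronger oracle than that of Ye et al., since the portfolio is optimized jointly over the training tasks.

Theorem 4.2 also applies to learned adaptation rules. A *controller with $W$ memory states* maps the current time, state and memory to an action and a new memory. It keeps its memory across the $K$ test episodes. Any reward that it uses is recorded in the state.

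**Corollary 5.2.** *Suppose the transitions have rank at most $d$. With $\tilde O(\bar\kappa dW^2K^3H^3/\epsilon^2)$ training tasks, the empirically best controller with $W$ memory states has regret within $\epsilon K$ of the best such controller.*

Both proofs are in Appendix F.

## 6 Conclusion and Future Work

For low-rank tasks, a Markov policy overfits essentially only when single states reveal the task, whatever the capacity of the policy. In general MDPs a policy can also store its training answers in a locally decodable code. At a fixed horizon and with bounded overlap coefficient, such codes determine the minimax number of tasks.

Several questions remain. The two sides of Corollary 4.3 differ by a polynomial factor and by a rescaling of the accuracy, and we do not know the optimal power of $H$. Its lower bound concerns worst-case rewards, so particular rewards may need fewer tasks. It would also be useful to find conditions under which the joint maximization in Algorithm 1 is computationally efficient.

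## A Omitted proof for Proposition 4.1

Let $\pi$ and $h$ attain $\mathrm{Rec}_n$, and fix a map $\chi$ from the actions onto $\{\pm1\}$. To draw from $\mathbb D'$, draw dynamics from $\mathbb D$ and an independent fair sign $z$. The only reward is $(1+z\chi(a_h))/2$, paid at step $h$. Every policy has mean value $1/2$ under $\mathbb D'$.

Consider $n$ draws with signs $z_i$, and write $\mu_i=\mu^\pi_{\mathcal M_i,h}$. Follow $\pi$ before step $h$. In state $s$ at step $h$, choose an action whose sign agrees with $\sum_iz_i\mu_i(s)$. The average value of this policy on the $n$ tasks is
$$
\frac12+\frac1{2n}\sum_s\Big|\sum_iz_i\mu_i(s)\Big|.
$$
Condition on the sign attached to the largest $\mu_i(s)$. Jensen's inequality gives $\mathbb E_z|\sum_iz_i\mu_i(s)|\ge\max_i\mu_i(s)$. The expected average value is therefore at least $(1+\mathrm{Rec}_n)/2$, which proves part 1.

In part 2, the same quantity bounds the expected optimal value from below. The learner sees at most $N$ of the $n$ indices. The sign of any other index is independent of the learner's output and of the dynamics, so the expected value there is $1/2$. Its overall expected value is at most $(1+N/n)/2$. ∎

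## B Omitted proof for Theorem 4.2

Fix $\gamma\in(0,1]$. For each task and step, the functions $Q^\pi_{\mathcal M,h}$ lie in the sup-norm unit ball of a space of dimension at most $d$. A maximal $\gamma$-separated subset of them is a $\gamma$-net with at most $J=\lfloor(3/\gamma)^d\rfloor$ elements. Fix such a net $Q^{(1)}_{\mathcal M,h},\dots,Q^{(J)}_{\mathcal M,h}$, with repetitions allowed.

For a measure $w$ on states, a function $Q$, and one-step decision rules $f,g$, write
$$
\Delta(w,Q;f,g)=\sum_sw(s)\sum_aQ(s,a)\big(f(a|s)-g(a|s)\big).
$$
The performance difference identity (Kakade and Langford, 2002) states that
$$
V^\pi_{\mathcal M}-V^\sigma_{\mathcal M}=\sum_{h=1}^H\Delta\big(\mu^\sigma_{\mathcal M,h},Q^\pi_{\mathcal M,h};\pi_h,\sigma_h\big).\tag{1}
$$

### B.1 One update

Let $w\le\nu$ be nonnegative measures with $\sum_sw(s)\le1$. Let $Q$ take values in $[0,1]$, and let $\xi\in\{\pm1\}$. For a rule $g$ with full support, define
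$$
g^+(a|s)\propto g(a|s)\,e^{\xi\eta(s)Q(s,a)},\qquad\eta(s)=4\gamma\,w(s)/\nu(s),\tag{2}
$$
where $0/0=0$.

**Lemma B.1.** *Let $\Phi(g)=\sum_s\nu(s)\,\mathrm{KL}(f(\cdot|s)\,\|\,g(\cdot|s))$. If $\xi\Delta(w,Q;f,g)>\gamma$, then $\Phi(g^+)\le\Phi(g)-2\gamma^2$.*

*Proof.* By Hoeffding's lemma, the divergence at state $s$ decreases by
$$
\xi\eta(s)\,\mathbb E_fQ-\log\mathbb E_g\,e^{\xi\eta(s)Q}\ \ge\ \xi\eta(s)\big(\mathbb E_fQ-\mathbb E_gQ\big)-\eta(s)^2/8.
$$
Multiply by $\nu(s)$ and sum. Since $\sum_sw(s)^2/\nu(s)\le1$, the total is at least $4\gamma\,\xi\Delta(w,Q;f,g)-2\gamma^2\ge2\gamma^2$. ∎

### B.2 Compressing a policy

A *reference family of mass $\lambda$* assigns to each policy $\sigma$ and step $h$ a nonnegative measure $\nu^\sigma_h$ of total mass at most $\lambda$. This measure may depend only on $\sigma_1,\dots,\sigma_{h-1}$ and on $\mathbb D$. The *uncovered mass* of a task is
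$$
u_{\mathcal M}(\sigma)=\sum_h\sum_s\big(\mu^\sigma_{\mathcal M,h}(s)-\nu^\sigma_h(s)\big)_+ .
$$

A *program* is a list of at most $L=\lfloor\lambda H\log A/(2\gamma^2)\rfloor$ instructions $(h,i,j,\xi)\in[H]\times[N]\times[J]\times\{\pm1\}$. There are at most $(2HNJ+1)^L$ programs.

Given the training tasks, a program defines a policy $\sigma$. For $h=1,\dots,H$, start with $\sigma_h$ uniform and process the instructions for step $h$ in order. Instruction $(h,i,j,\xi)$ applies (2) with
$$
\nu=\nu^\sigma_h,\qquad w=w_i:=\min\big(\mu^\sigma_{\mathcal M_i,h},\nu^\sigma_h\big),\qquad Q=Q^{(j)}_{\mathcal M_i,h}.
$$
Both measures depend only on layers already completed, so $\sigma$ is well defined. It depends on the sample only through the at most $L$ tasks named in the program.

**Lemma B.2.** *For every sample and every policy $\pi$, some program defines a policy $\sigma$ with*
$$
|V^\pi_{\mathcal M_i}-V^\sigma_{\mathcal M_i}|\le3H\gamma+u_{\mathcal M_i}(\sigma)\qquad\text{for all }i\in[N].
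$$

*Proof.* We write the program layer by layer. At step $h$, let $\tilde Q_i$ be a net element within $\gamma$ of $Q^\pi_{\mathcal M_i,h}$. While some $i$ has $|\Delta(w_i,\tilde Q_i;\pi_h,\sigma_h)|>\gamma$, append the corresponding instruction, with $\xi$ equal to the sign of this quantity.

Apply Lemma B.1 with $f=\pi_h$. The measure $\nu^\sigma_h$ is fixed throughout this layer. The potential starts at no more than $\lambda\log A$ and stays nonnegative. So the layer ends after at most $\lambda\log A/(2\gamma^2)$ instructions, and the whole program has length at most $L$.

At the end of the layer, $|\Delta(w_i,\tilde Q_i;\pi_h,\sigma_h)|\le\gamma$ for every $i$. Replacing $\tilde Q_i$ by $Q^\pi_{\mathcal M_i,h}$ changes this quantity by at most $2\gamma$. Replacing $w_i$ by $\mu^\sigma_{\mathcal M_i,h}$ changes it by at most $\sum_s(\mu^\sigma_{\mathcal M_i,h}(s)-\nu^\sigma_h(s))_+$. Later layers affect none of these terms. Sum over $h$ and use (1). ∎

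### B.3 From recognition to coverage

**Lemma B.3.** *For $n\ge2$, the family $\nu^\sigma_h=(n-1)\,\mathbb E_{\mathcal M}\,\mu^\sigma_{\mathcal M,h}$ has mass $n-1$. It satisfies $\mathbb E_{\mathcal M}u_{\mathcal M}(\sigma)\le H\,\mathrm{Rec}_n$ for every $\sigma$.*

*Proof.* Fix $\sigma$ and $h$. Write $\mu_i=\mu^\sigma_{\mathcal M_i,h}$ and $\nu=\nu^\sigma_h$. At each state, at most one index is the strict maximizer of $\mu_i(s)$. By symmetry,
$$
\mathrm{Rec}_n\ge\mathbb E\sum_s\mu_1(s)\,\mathbb I\big[\mu_i(s)<\mu_1(s)\text{ for all }2\le i\le n\big].
$$
Condition on $\mu_1$ and suppose $\mu_1(s)>0$. By Markov's inequality and a union bound, the event has probability at least $(1-\nu(s)/\mu_1(s))_+$. Hence $\mathrm{Rec}_n\ge\mathbb E\sum_s(\mu_1(s)-\nu(s))_+$. Sum over $h$. ∎

### B.4 Proof of the theorem

Set $\ell=(L+1)\log(2HNJ+1)$. Then $\ell\ge L$, and there are at most $e^{C\ell}/2$ tuples of $C$ programs. For independent fair signs $\varepsilon_i$, symmetrization gives
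$$
\mathrm{Gap}_{N,C}\le2\,\mathbb E\sup_{\pi^1,\dots,\pi^C}\Big|\frac1N\sum_i\varepsilon_i\max_cV^{\pi^c}_{\mathcal M_i}\Big|.\tag{3}
$$

**Part 1.** Use the reference family of Lemma B.3, and put $\beta=CH\,\mathrm{Rec}_n$. For a tuple $\tau$ of programs defining $\sigma^1,\dots,\sigma^C$, let
$$
U_i(\tau)=\min\Big\{1,\sum_cu_{\mathcal M_i}(\sigma^c)\Big\}.
$$
By Lemma B.2, every portfolio has a tuple $\tau$ with
$$
\big|\max_cV^{\pi^c}_{\mathcal M_i}-\max_cV^{\sigma^c}_{\mathcal M_i}\big|\le3H\gamma+U_i(\tau)\qquad\text{for all }i.
$$
Given the sample, the tuples define a finite set of vectors in $[0,1]^N$. The maximal inequality for sub-Gaussian variables and (3) yield
$$
\mathrm{Gap}_{N,C}\le6H\gamma+2\sqrt{\frac{2C\ell}N}+\frac2N\,\mathbb E\max_\tau\sum_iU_i(\tau).\tag{4}
$$

To bound the last term, fix $\tau$ and condition on the at most $CL$ tasks it names. Its policies are then fixed. The remaining $U_i(\tau)$ are independent, lie in $[0,1]$, and have mean at most $\beta$. Since $e^x\le1+2x$ on $[0,1]$,
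$$
\mathbb E\exp\Big(\sum_iU_i(\tau)\Big)\le\exp(CL+2N\beta).
$$
Summing over $\tau$ and applying Jensen's inequality gives $\mathbb E\max_\tau\sum_iU_i(\tau)\le2C\ell+2N\beta$. Thus, when $C\ell\le N$, inequality (4) becomes
$$
\mathrm{Gap}_{N,C}\le4\beta+6H\gamma+7\sqrt{C\ell/N}.
$$
Take $\gamma=\epsilon/(12H)$. Then $\ell=O\big(ndH^3\epsilon^{-2}\log A\,\log(2NH/\epsilon)\big)$, and the condition on $N$ makes the last term at most $\epsilon/2$.

**Part 2.** Use $\nu^\sigma_h(s)=\sup_{\mathcal M\in\Omega}\mu^\sigma_{\mathcal M,h}(s)$. This family has mass at most $\kappa$ and leaves no mass uncovered.

For $\alpha\in[1/N,1]$, apply Lemma B.2 with $\gamma=\alpha/(3H)$. The vectors $(\max_cV^{\pi^c}_{\mathcal M_i})_{i\le N}$ and their negatives have a sup-norm $\alpha$-cover whose size has logarithm at most $D/\alpha^2$, where
$$
D=O\big(C\kappa dH^3\log A\,\log(2NH)\big).
$$
Dudley's entropy integral bounds the right side of (3) by
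$$
O\left(\frac1N+\frac1{\sqrt N}\int_{1/N}^1\frac{\sqrt D}{\alpha}\,d\alpha\right)=O\left(\sqrt{\frac DN}\,\log(2N)\right).\qquad∎
$$

**Policies that see a feature.** Suppose all policies depend on $s$ only through $\phi(s)$. Group the sum in (1) by the value of $\phi(s)$. Replace each function $Q$ by its conditional mean given $\phi(s)$ under $\mu^\sigma_{\mathcal M_i,h}$. This averaging is determined by the task and the completed layers, and it does not increase sup-norm distances. The proof then applies with feature values in place of states.

## C Omitted proof for Theorem 4.4

**The code.** The polynomials on $\mathbb F_p^m$ of total degree at most $p-2$ form a space of functions of dimension $k=\binom{m+p-2}{m}$. So there are points $y_1,\dots,y_k$ at which such a polynomial can take any prescribed values. Since $\sum_{t\in\mathbb F_p}t^j=0$ for $0\le j\le p-2$, every such polynomial satisfies
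$$
f(y)=-\sum_{h=1}^{p-1}f(y+hv)\qquad\text{for all }y,v\in\mathbb F_p^m.\tag{5}
$$

**The tasks.** The action set is $\mathbb F_p$, and the states are $[b]\times\mathbb F_p^m\times\mathbb F_p$. A task is a triple $(j,i,z)\in[b]\times[k]\times\{0,1\}$. Its state at step $h$ is $(j,x_h,\Sigma_h)$. Initially $x_1$ is uniform and $\Sigma_1=0$. The transitions are
$$
x_{h+1}=y_i+(h+1)h^{-1}(x_h-y_i),\qquad\Sigma_{h+1}=\Sigma_h+a_h.
$$
The *answer* of an episode is $-(\Sigma_H+a_H)$. The only reward is paid at the last step. It is 1 if the answer equals $z$, and 0 otherwise.

We have $x_h=y_i+hv$ with $v=x_1-y_i$ uniform. Every state thus has probability at most $p^{-m}$ under every task and policy, so $\bar\kappa\le bp$. Within a task, each $Q$-function depends only on $(x_h,\Sigma_h+a_h)$ at reachable states, so $d\le p^{m+1}$.

By (5), the policy that plays $f_j(x)$ in state $(j,x,\Sigma)$ answers $f_j(y_i)$. Hence any assignment of binary answers to the $bk$ pairs $(j,i)$ is realized by a Markov policy.

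**The lower bound.** Put $\alpha=4\epsilon\le1/4$. For $\theta\in\{0,1\}^{bk}$, let $\mathbb D_\theta$ choose $(j,i)$ uniformly and set $z=\theta_{ji}$ with probability $\frac12+\alpha$. Some Markov policy has mean value $\frac12+\alpha$.

Given $(j,i)$, the answer of any policy is independent of $z$. Its excess risk is therefore at least $2\alpha$ times the probability that its answer differs from $\theta_{ji}$.

Flipping one coordinate of $\theta$ changes the law of the training sample by KL divergence
$$
\frac N{bk}\cdot2\alpha\log\frac{1+2\alpha}{1-2\alpha}\le\frac{16\alpha^2N}{bk}.
$$
If $N\le bk/(32\alpha^2)=bk/(512\epsilon^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. For uniform $\theta$, each answer is then wrong with probability at least $1/4$. The average excess risk is at least $\alpha/2>\epsilon$. ∎

## D Omitted proof for Theorem 4.5

### D.1 From tasks to codes

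We use the following bound (Alon et al., 1997; Bartlett and Long, 1998). There are universal constants $c_1,c_2>0$ such that a class of $[0,1]$-valued functions has expected uniform deviation at most $\epsilon$ whenever
$$
N\ge c_1\epsilon^{-2}\big(1+\mathrm{fat}(c_2\epsilon)\big)\log^2(2/\epsilon).
$$
Here $\mathrm{fat}$ is the fat-shattering dimension.

Apply this bound to the functions $\mathcal M\mapsto V^\pi_{\mathcal M}$ on $\Omega$, with $\pi$ deterministic and $\epsilon=1/(2b)$. Deterministic policies suffice, because a random Markov policy is the same mixture of deterministic ones in every task. It remains to bound $\mathrm{fat}(\gamma)$ for $\gamma=c_2\epsilon$.

Suppose $\mathcal M_1,\dots,\mathcal M_k$ are $\gamma$-shattered. Then there are thresholds $t_i\in[0,1]$ and deterministic policies $\pi^z$ such that
$$
(2z_i-1)\big(V^{\pi^z}_{\mathcal M_i}-t_i\big)\ge\gamma\qquad\text{for all }z\in\{0,1\}^k,\ i\in[k].
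$$
Let $\nu_h(s)=\sup_{\mathcal M\in\Omega}\mu^{\rm unif}_{\mathcal M,h}(s)$, where unif is the uniformly random policy. The codeword $E(z)$ lists each bit $\pi^z_h(s)$ exactly $1+\lfloor S\nu_h(s)\rfloor$ times. Since $\kappa\le b$, its length is $n\le HS(1+b)$.

To decode bit $i$, simulate an episode of $\mathcal M_i$ with uniform actions, and let $G$ be its total reward. For each $h$, read a random copy of $\pi^z_h(s_h)$. If all $H$ bits agree with the simulated actions, output 1 with probability $(1+G-t_i)/2$. Otherwise output a fair bit.

The queries are nonadaptive. Each position is read with probability at most $1/S\le H(1+b)/n$. The decoder outputs 1 with probability
$$
\tfrac12+2^{-H-1}\big(V^{\pi^z}_{\mathcal M_i}-t_i\big),
$$
so its advantage is at least $2^{-H-1}\gamma$. Hence $k\le\mathsf K_H(b'S,b')$ for a constant $b'$ that depends only on $H$ and $b$. Enlarging $b'$ gives the first inequality.

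### D.2 From codes to tasks

Let $E$ be an $H$-query $b$-smooth code with message length $k$ and length $n\le S$. Put $\gamma=1/b$.

Call a set $T$ of at most $H$ positions *good for $i$* if some function $g_{i,T}$ of $E(z)_T$ equals $z_i$ with probability at least $(1+\gamma)/2$ for uniform $z$. Good sets are nonempty. The decoder for $i$ succeeds with probability at least $\frac12+\gamma$, so it queries a good set with probability at least $\gamma$.

Let $\mathcal T_i$ be a maximal family of disjoint good sets. Its union meets every good set, so smoothness gives $\gamma\le H|\mathcal T_i|\,b/n$. Thus $|\mathcal T_i|\ge n/(Hb^2)$.

For $i\in[k]$ and $y\in\{0,1\}$, define a task $(i,y)$ as follows. It chooses $T\in\mathcal T_i$ uniformly and visits the positions of $T$ in increasing order, repeating the last one if $|T|<H$. The state consists of the current position and the list of earlier actions. The position determines $T$, so the process is Markov. The final reward is 1 if $g_{i,T}$, applied to the first $|T|$ actions, equals $y$. All other rewards are zero.

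There are at most $2^Hn$ states. At any step, each has probability at most $Hb^2/n$ under every task and policy. So $\kappa\le2^HHb^2$.

Let $\mathbb D_z$ be uniform on the tasks $(i,z_i)$, and draw $z$ uniformly. The Markov policy that plays $E(z)_x$ at position $x$ has expected value at least $(1+\gamma)/2$. A learner sees at most $N$ bits of $z$, and its expected value on every other index is $1/2$. Its expected value is therefore at most $(1+N/k)/2$. Excess risk at most $\gamma/4$ forces $N\ge\gamma k/2$, which gives the second inequality. ∎

## E Omitted proof for Theorem 4.6

Let $\nu_h(s)=\sup_{\mathcal M,\pi}\mu^\pi_{\mathcal M,h}(s)$ and $L=\lfloor\bar\kappa H\log A/(2\gamma^2)\rfloor$. Use the nets of Appendix B.

An *expert* is a list of at most $L$ triples $(t,h,j)$ with distinct times $t$. It maintains a policy $\sigma$, initially uniform. After round $t$, if it lists $(t,h,j)$, it updates $\sigma_h$ by (2) with
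$$
\nu=\nu_h,\qquad w=\mu^\sigma_{\mathcal M_t,h},\qquad Q=Q^{(j)}_{\mathcal M_t,h},\qquad\xi=1.
$$
Its policy in each round depends only on earlier tasks. There are at most $(NHJ+1)^L$ experts.

Fix the sequence of tasks and a policy $\pi$, and construct an expert round by round. Let $\tilde Q_h$ be a net element within $\gamma$ of $Q^\pi_{\mathcal M_t,h}$. If some $h$ has $\Delta(\mu^\sigma_{\mathcal M_t,h},\tilde Q_h;\pi_h,\sigma_h)>\gamma$, list one such update for round $t$.

The measures $\nu_h$ never change. By Lemma B.1, each update reduces the sum of the $H$ potentials by at least $2\gamma^2$, so at most $L$ updates occur. In every other round, (1) gives $V^\pi_{\mathcal M_t}-V^\sigma_{\mathcal M_t}\le3H\gamma$. This expert loses at most $L+3H\gamma N$ against $\pi$.

For gains in $[0,1]$, exponential weights over $M$ experts has expected regret at most $\sqrt{(N/2)\log M}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Running it over our experts gives average regret at most
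$$
3H\gamma+\frac LN+\sqrt{\frac{L\log(NHJ+1)}{2N}}.
$$
Take $\gamma=\epsilon/(6H)$. The bound is at most $\epsilon$ once $N$ exceeds a threshold $\tilde O(\bar\kappa dH^3/\epsilon^4)$. ∎

## F Omitted proofs for Section 5

**Proof of Theorem 5.1.** Empirical maximization gives
$$
\mathbb E\big[V^*_{\mathcal M}-\max_cV^{\hat\pi^c}_{\mathcal M}\big]\le\mathrm{App}_C+2\,\mathrm{Gap}_{N,C}.
$$
Given the portfolio and the test task, the policies form a stochastic bandit with $C$ arms and rewards in $[0,1]$. MOSS has regret $O(\sqrt{CK})$ against the best arm (Audibert and Bubeck, 2009). Therefore
$$
\mathrm{Reg}_K\le K\,\mathrm{App}_C+2K\,\mathrm{Gap}_{N,C}+O(\sqrt{CK}).
$$
By part 2 of Theorem 4.2, $N=\tilde O(\kappa dH^3K)$ ensures $\mathrm{Gap}_{N,C}\le\sqrt{C/K}$ for every $C$. For $C=\mathcal C_{\rm pol}$, the definition of the cover gives $\mathrm{App}_C\le2/\sqrt K$. ∎

**Proof of Corollary 5.2.** Join the $K$ episodes into one episode of horizon $KH$, and divide the rewards by $K$. Add the memory to the state and the next memory to the action. Controllers are exactly the Markov policies of this MDP.

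The new MDP has $AW$ actions. Its transitions have rank at most $dW$, since a reset has rank one before the memory is added. Its value dimension is thus at most $dW+1$.

In any task, the probability of reaching a given state at a given step of an episode is maximized by a Markov policy. The overlap coefficient of the new MDP is therefore at most $W\bar\kappa$. Apply part 2 of Theorem 4.2 with $C=1$. ∎
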